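# Conditional Maximum Likelihood for the Truncated Regression Model and the Tobit Model with Proportionally Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truncated and censored regression when the number of control variables is proportional to the sample size. The estimator maximizes the exact likelihood given the sufficient statistic for the coefficients of the controls. Under a nonsingularity condition it is $\sqrt n$-consistent for every matrix of controls. It is asymptotically normal, with the usual standard errors and likelihood ratio tests, provided that no vanishing fraction of the sample carries a nonvanishing fraction of the information. We verify this proviso for i.i.d. sub-Gaussian regressors, and for Gaussian regressors up to the dimension at which the estimator ceases to exist. The main step is a central limit theorem conditional on arbitrarily many arbitrary linear statistics.

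**Running Title:** Conditional ML with many regressors

## 1 Introduction

Wang (2008) confirmed the conjectures of Hayashi (2000) that, with a fixed number of i.i.d. regressors, a nonsingular $E(x_tx_t')$ suffices for asymptotic normality of maximum likelihood (ML) in the truncated regression and Tobit models. Applications with fixed effects or many controls have a number of regressors comparable to the sample size. ML is then inconsistent in general, even without truncation (Neyman and Scott, 1948). We ask whether standard likelihood inference can be recovered.

For Hayashi and Wang, "conditional" means conditional on the regressors. We also condition on the sufficient statistic for the nuisance parameters, as in Andersen (1970).

### 1.1 Truncated Regression Model

Write $x_t=(z_t',w_t')'$, where $z_t\in\mathbb R^p$ holds the regressors of interest and $w_t\in\mathbb R^K$ holds the controls. Let
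$$y_t^*=z_t'\beta_0+w_t'\alpha_0+\epsilon_t,\qquad \epsilon_t\mid x_t\sim N(0,\sigma_0^2).$$
The quantities $p\ge1$, $\beta_0$, $\sigma_0$ and a known threshold $c$ are fixed. The regressors, $K$ and $\alpha_0$ may change with $n$. Regressors are treated as constants unless we say otherwise.

Let $Z$ and $W$ be the regressor matrices. A subscript $A\subset\{1,\dots,n\}$ selects rows, and $M_A$ is the residual projection of a regression on $W_A$.

**Assumption 1.** The $y_t$, $t=1,\dots,n$, are independent, and $y_t$ has the law of $y_t^*$ given $y_t^*>c$.

**Assumption 2.** $n^{-1}\sum_t\{|z_t|^2+(w_t'\alpha_0)^2\}$ is bounded.

**Assumption 3.** For some $\eta\in(0,1)$ and all large $n$, we have $Z_A'M_AZ_A\succeq\eta n\,\mathrm{Id}$ whenever $|A|\ge(1-\eta)n$.

Assumption 3 is the nonsingularity condition of linear regression, required to survive the loss of a small fraction of the sample.

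Put $\theta=(\beta'/\sigma^2,1/\sigma^2)'$ and $\mathbf t(y)=(y'Z,-|y|^2/2)'$. The density of $y$ on $(c,\infty)^n$ is proportional to $\exp\{\theta'\mathbf t(y)+\alpha'W'y/\sigma^2\}$. The log likelihood given $W'y$ is therefore
$$\ell_n(\theta)=\theta'\mathbf t(y)-\log\int_{\{v\in(c,\infty)^n:\ W'v=W'y\}}e^{\theta'\mathbf t(v)}\,dv. \tag{1.1}$$
It is concave and free of $\alpha$. The conditional ML estimator $\hat\theta$ is its maximizer over $\mathbb R^p\times(0,\infty)$.

For a set $S$ of observations, define
$$T=\frac{\mathbf t(y)-E\mathbf t(y)}{\sqrt n},\qquad \mathcal F_S=\sigma(W'y,\,y_S),\qquad R_S=T-E[T\mid\mathcal F_S],\qquad \mathcal I_S=\operatorname{Var}R_S .$$
Then $R_S$ and $\mathcal I_S$ are the normalized score and information of (1.1) when the observations in $S$ are left out. The matrix $\mathcal I_S$ decreases as $S$ grows. We omit the subscript when $S$ is empty. The last assumption is of Lindeberg type.

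**Assumption 4.** $\lim_{\varepsilon\to0}\limsup_n\max_{|S|\le\varepsilon n}\operatorname{tr}(\mathcal I-\mathcal I_S)=0$.

When $W$ splits the sample into independent strata, $R$ is a sum of independent terms. This is the setting of Andersen (1970) and Sartori (2003). For general $W$, it is a statistic of one random point in a polyhedron of dimension $n-\operatorname{rank}W$.

The classical conditional limit theorems keep $K$ fixed (Holst, 1981). The normal approximations of Portnoy (1988), Barvinok and Hartigan (2010) and Tang and Reid (2020) let $K$ grow, but much more slowly than $n$. The central limit theorem for convex sets (Klartag, 2007) concerns most linear statistics rather than a prescribed one. For $K$ proportional to $n$, Cattaneo, Jansson and Newey (2018) treat the linear model, and Sur and Candès (2019) treat ordinary ML for the logit model with Gaussian regressors. Bonhomme, Jochmans and Weidner (2026) approach many nuisance parameters through orthogonal moments. We know of no earlier limit theorem for (1.1) with general controls and $K$ of order $n$.

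### 1.2 Tobit Model

**Assumption 1'.** The $y_t^*$ are independent, and we observe $y_t=\max\{y_t^*,c\}$, $t=1,\dots,n$.

Let $U=\{t:y_t>c\}$. For known $\theta$, the pair $(U,W_U'y_U)$ is sufficient for $\alpha$. Conditioning on it gives (1.1), computed from the rows in $U$.

Amemiya (1973) treated ML for a fixed number of bounded regressors. Honoré (1992, 1998) removed individual fixed effects by comparing observations within an individual. Sun and Taylor (2014) and Fithian, Sun and Taylor (2014) used conditioning on sections of polyhedra to construct exact tests.

Our results are as follows. Section 2 proves that, for every $W$, the conditional score is asymptotically normal once $o(n)$ suitable observations are left out. Section 3 deduces $\sqrt n$-consistency under Assumptions 1–3 and asymptotic normality under Assumptions 1–4, with no observation left out. It also gives an efficiency bound and verifies the assumptions for random regressors. Section 4 treats the Tobit model.

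We rely on three known results. Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{op}$ is the operator norm, and $\|\cdot\|_q$ is the $L^q$ norm.

**Proposition 1.1 (Poincaré inequality; Brascamp and Lieb, 1976).** *If $Y$ is $N(m,\sigma^2\mathrm{Id})$ conditioned on an open convex set, then $\operatorname{Var}g(Y)\le\sigma^2E|\nabla g(Y)|^2$ for every Sobolev function $g$.*

**Proposition 1.2 (Log-concave laws; Prékopa, 1973; Carbery and Wright, 2001).** *Let $Y$ have a log-concave density. Its image under a surjective linear map has a log-concave density. Every polynomial $X$ in $Y$ of degree at most $d$ satisfies $\|X\|_q\le C_{d,q}\|X\|_1$, with a constant independent of the dimension.*

**Proposition 1.3 (Second order Poincaré inequality; Chatterjee, 2009).** *Let $G$ be a standard normal vector and $g\in C^2$. Suppose $g(G)$ has a finite fourth moment and variance $s^2>0$. Its total variation distance from the normal law with the same mean and variance is at most*
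$$2\sqrt5\,s^{-2}\,(E|\nabla g(G)|^4)^{1/4}(E\|\nabla^2g(G)\|_{op}^4)^{1/4}.$$

## 2 Asymptotic Normality of the Conditional Score

The following theorem places no condition on $K$ or $W$.

**Theorem 2.1.** *Under Assumptions 1 and 2 there are nonrandom sets $S_n$ with $|S_n|=o(n)$ such that, for every $u\in\mathbb R^{p+1}$,*
$$E\Big|\,E[e^{u'R_{S_n}}\mid\mathcal F_{S_n}]-e^{u'\mathcal I_{S_n}u/2}\Big|\to0. \tag{2.1}$$

The sets $S_n$ cannot always be empty. Take $p=K=1$, $\beta_0=\alpha_0=0$, $z_t=1$ and $W=(\sqrt n,1,\dots,1)'$. The first coordinate of $R$ is $-(1-n^{-1/2})(y_1-E[y_1\mid\mathcal F])$. By the local central limit theorem, the law of $y_1$ given $\mathcal F$ is asymptotically truncated normal.

The proof has three stages. We leave out observations until leaving out a few more changes nothing, an idea related to the pinning lemma of Montanari (2008). We then show that this stability makes $E[T\mid\mathcal F_S]$ close to a polynomial in asymptotically normal variables. Finally, the Poincaré inequality forces that polynomial to be linear.

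We rescale so that $\sigma_0=1$, and in the proofs we write $y_t$ for $y_t-c$. Thus $y_t$ has density $f_{\mu_t}(y)=\phi(y-\mu_t)/\Phi(\mu_t)$ on $(0,\infty)$, where $\mu_t=z_t'\beta_0+w_t'\alpha_0-c$ and $\phi,\Phi$ are the standard normal density and distribution function. For $u=(u_1',u_2)'$, the statistic $T_u=u'T$ satisfies
$$\partial_tT_u=n^{-1/2}\{z_t'u_1-u_2(y_t+c)\}. \tag{2.2}$$

Let $P_S$ be the orthogonal projection on $V_S=\{v:W'v=0,\ v_S=0\}$. Proposition 1.1, applied to the law of $y$ given $\mathcal F_S$, yields
$$\|X-E[X\mid\mathcal F_S]\|_2\le\|P_S\nabla X\|_2. \tag{2.3}$$

We also have, for every $q$,
$$\limsup_nEe^{q|T|}<\infty. \tag{2.4}$$
Indeed, tilt the law of $y$ by $e^{sT_u}$ with $s\in[0,1]$. For large $n$, the coordinates remain independent truncated normals, with scale parameter in $[1/2,2]$ and location $O(1+|\mu_t|+|z_t|)$. By Proposition 1.1 and Assumption 2, the variance of $T_u$ under the tilted law is bounded. This variance is the second derivative of $s\mapsto\log Ee^{sT_u}$, which proves (2.4). By Jensen's inequality, (2.4) extends to conditional expectations of $T$ and to their differences.

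Until the last step of this section we assume $|\mu_t|+|z_t|\le L$ for all $t$. Constants may depend on $L$. We write $X=\sum_BX_B$ for the Hoeffding decomposition, and recall that $\sum_tE\operatorname{Var}(X\mid y_{-t})=\sum_B|B|\,\|X_B\|_2^2$.

**Lemma 2.2.** *(a) A polynomial $X$ of degree at most $d$ satisfies $\|\nabla X\|_2\le C_d\|X\|_2$.*

*(b) For every Sobolev function $X$ and every $m\ge1$, some polynomial $Q$ of degree at most $m^2$ satisfies $\|X-Q\|_2^2\le2\|\nabla X\|_2^2/m$.*

**Proof.** (a) In one variable, $\|g'\|_2^2\le C\operatorname{Var}g$ for polynomials of degree at most $d$, uniformly in $|\mu|\le L$, by compactness. Sum over the coordinates and use $|B|\le d$.

(b) Extend a function $g$ of one variable to the negative axis by the constant $g(0+)$. Truncate its Hermite expansion under $N(\mu,1)$ at degree $m$, and restrict to $(0,\infty)$. The squared error under $f_\mu$ is at most $\|g'\|_2^2/(m+1)$. The projections on degree at most $m$ in the separate variables commute, so applying all of them to $X$ gives a squared error of at most $\|\nabla X\|_2^2/m$. Discarding the components with $|B|>m$ costs no more than this again, by Proposition 1.1. $\Box$

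Next we construct a smoothing operator that respects both the truncation and the linear constraints.

**Lemma 2.3.** *For each small $h>0$ there are $\varepsilon=\varepsilon(h)$, $J=J(h)<\infty$ and linear operators $U_A$, $A\subset\{1,\dots,n\}$, with $\varepsilon(h)\to0$ as $h\to0$ and the following properties. Let $E_A$ average over a set $A$ that omits each index independently with probability $\varepsilon$.*

*(a) For $X\in L^2$, $E_A\|U_AX\|_2^2\le\|X\|_2^2$ and $E_A\|\nabla U_AX\|_2^2\le J\|X\|_2^2$.*

*(b) If $X$ is $\mathcal F_S$-measurable, then $U_AX$ is $\mathcal F_{S\cup A^c}$-measurable, so $P_{S\cup A^c}\nabla U_AX=0$.*

*(c) If $X$ is a polynomial of degree at most $d$, so is $U_AX$. Moreover $E_A\|U_AX-X\|_2^2\le e_d(h)\|X\|_2^2$, where $e_d(h)\to0$ as $h\to0$, uniformly in $n$.*

**Proof.** Put $\rho=1-h$. Let $b$ have density $\varrho(b)=2h^{-1}\sin^2(\pi b/h)$ on $[0,h]$, and let $J=\int\varrho'^2/\varrho<\infty$. If $v>0$, $b\in[0,h]$ and $y=\rho v+b$, then
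$$\log\frac{f_\mu(v)}{f_\mu(y)}=\tfrac12(b-hv)(y+v-2\mu)\le Ch,$$
because the middle expression is nonpositive when $v\ge2L+1$. Hence, if $\tilde y\sim f_\mu$ is independent of $b$, the density of $\rho\tilde y+b$ is at most $f_\mu/(1-\varepsilon)$, where $1-\varepsilon=\rho e^{-Ch}$. So $f_\mu$ is a mixture of this density, with weight $1-\varepsilon$, and a remainder density.

Let $\tilde y$ be a copy of the sample, and take $A$ and the $b_t$ independent of it. Set $y_t=\rho\tilde y_t+b_t$ for $t\in A$. For $t\notin A$, draw $y_t$ independently from the remainder density. Then $y$ also has the law of the sample. Define
$$(U_AX)(\tilde y)=E[X(y)\mid A,\tilde y].$$

The first bound in (a) is Jensen's inequality. For the second, $\partial_tU_AX$ vanishes when $t\notin A$. When $t\in A$ it equals $\rho E[X(y)\psi_t\mid A,\tilde y]$, where $\psi_t=-(\varrho'/\varrho)(b_t)$. The $\psi_t$ are conditionally orthogonal with variance $J$, so Bessel's inequality applies.

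For (b), shifting $\tilde y$ by $v\in V_{S\cup A^c}$ shifts $y$ by $\rho v$, which leaves $X(y)$ unchanged.

The first assertion of (c) is clear. As $h\to0$, $y_t-\tilde y_t\to0$ in probability, uniformly in $\mu_t$. Consider the orthonormal polynomials of degrees $1,\dots,d$ under $f_{\mu_t}$. The cross-covariance matrix $G_t$ of their values at $y_t$ and at $\tilde y_t$ satisfies $\|G_t\|_{op}\le1$ and $\|G_t-\mathrm{Id}\|_{op}\le e(h)\to0$. The pairs $(y_t,\tilde y_t)$ are independent. Identifying $X_B$ with its coefficients, we obtain
$$E\{X(y)-X(\tilde y)\}^2=2\sum_B\Big\langle X_B,\Big(\mathrm{Id}-\bigotimes_{t\in B}G_t\Big)X_B\Big\rangle\le2d\,e(h)\|X\|_2^2.$$
Conditioning on $(A,\tilde y)$ gives (c). $\Box$

It is convenient to take all limits in $n$ along a fixed free ultrafilter, so that every bounded sequence converges. Statements about the terms of a sequence need then hold only on a set in the ultrafilter. Let $\mathbf H$ be the space of $L^2$-bounded sequences $X=(X_n)$ of functions of the sample, modulo null sequences, with $\langle X,Y\rangle=\lim EX_nY_n$ and norm $\|\cdot\|$. This is the usual ultraproduct, and it is a Hilbert space.

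Let $\mathcal P_d$ consist of the bounded sequences of polynomials of degree at most $d$ with $\max_t\|\partial_tX_n\|_2\to0$, and let $\mathcal P=\bigcup_d\mathcal P_d$. By Proposition 1.2 and Lemma 2.2(a), every $|\nabla^jX_n|$ is bounded in every $L^q$. Also, multiplication is continuous from $\mathcal P_d\times\mathcal P_{d'}$ to $\mathcal P_{d+d'}$. Define the linear space
$$\mathcal G=\{\xi\in\mathcal P:\ E\xi_n=0,\ \|\nabla^2\xi_n\|_{op}\to0\text{ in probability}\}.$$
By (2.2), $T_u\in\mathcal G$. Part (c) of the next lemma is an analogue of the decomposition of Gaussian polynomials due to De and Servedio (2014).

**Lemma 2.4.** *(a) Any finitely many elements of $\mathcal G$ converge jointly, with all moments, to a centered normal vector.*

*(b) If $\xi,\zeta\in\mathcal G$ and $P_n$ are nonrandom orthogonal projections, then $\operatorname{Var}(\nabla\xi_n'P_n\nabla\zeta_n)\to0$.*

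*(c) The products of elements of $\mathcal G$ whose degrees sum to at most $d$, including the empty product, span a dense subspace of $\mathcal P_d$.*

**Proof.** (a) By linearity and the moment bounds, it suffices to treat one $\xi$ with $\|\xi\|>0$. Write $y_t=\Psi_t(G_t)$, with $G_t$ standard normal and $\Psi_t$ increasing. Then $v=\Psi_t(g)-\mu_t$ solves $1-\Phi(v)=\Phi(\mu_t)\{1-\Phi(g)\}$, so $v\ge g$.

The inverse Mills ratio $\lambda=\phi/(1-\Phi)$ satisfies $\lambda'(x)=\lambda(x)\{\lambda(x)-x\}\in(0,1)$. Therefore
$$\Psi_t'=\frac{\lambda(g)}{\lambda(v)}\in(0,1],\qquad \Psi_t''=\Psi_t'\big[\lambda(g)-g-\{\lambda(v)-v\}\Psi_t'\big]\in[0,1+|g|].$$
The Hessian of $\xi_n$ in the variables $G_t$ is
$$\operatorname{diag}(\Psi_t')\,\nabla^2\xi_n\operatorname{diag}(\Psi_t')+\operatorname{diag}(\Psi_t''\,\partial_t\xi_n).$$
The operator norm of the first term tends to zero in $L^4$. That of the second has fourth moment at most $C\sum_t\|\partial_t\xi_n\|_2^4\to0$. Proposition 1.3 applies.

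(b) By Proposition 1.1, $\operatorname{Var}|P_n\nabla\xi_n|^2\le4E\|\nabla^2\xi_n\|_{op}^2|\nabla\xi_n|^2\to0$. Now polarize.

(c) For a symmetric tensor $a$ of order $k$, let $a_t$ be its slice with first index $t$. Let $\mathbf T_k$ be the space of bounded sequences of such tensors with $\max_t|a_t|\to0$, modulo null sequences. It is a closed subspace of an ultraproduct, hence a Hilbert space.

Let $Q_k(a)$ be the polynomial with $\nabla^kQ_k(a)=a$ and $E\nabla^jQ_k(a)=0$ for $0\le j<k$. Repeated use of Proposition 1.1 gives $\|Q_k(a)\|_2\le|a|$ and $\|\partial_tQ_k(a)\|_2\le|a_t|$. So $Q_k$ maps $\mathbf T_k$ continuously into $\mathcal P_k$. Conversely, Lemma 2.2(a) shows that $\nabla^kX\in\mathbf T_k$ when $X\in\mathcal P_k$.

We claim that $Q_k(a)\in\mathcal G$ if $a\in\mathbf T_k$ is orthogonal to every symmetrized product $b\otimes\tilde b$ with $b\in\mathbf T_j$, $\tilde b\in\mathbf T_{k-j}$ and $0<j<k$. This is trivial for $k=1$, so let $k\ge2$.

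A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. Suppose a flattening of $a$ has largest singular value $s_n$ with $\lim s_n>0$. Each of its two unit singular vectors is $s_n^{-1}$ times the contraction of $a$ with the other. Both are therefore symmetric, with slices of norm at most $|a_t|/s_n$. Their product has inner product $s_n$ with $a$, contrary to the orthogonality. So all flattenings of $a$ tend to zero in operator norm.

Put $\xi=Q_k(a)$. We show by downward induction that the same holds in probability for $\nabla^j\xi$, $2\le j<k$. Let $B$ be a flattening of $\nabla^j\xi$, and let $s$ be the largest operator norm of a flattening of $\nabla^{j+1}\xi$. Since $EB=0$, Proposition 1.1 gives $E|Bv|^2\le Es^2$ for unit vectors $v$. Hence $|EB'B|^2\le Es^2\,E|B|^2\to0$. The same proposition gives
$$E|B'B-EB'B|^2\le4E\sum_t|(\partial_tB)'B|^2\le4E(s^2|B|^2)\to0.$$
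Thus $\|B\|_{op}^2\le|B'B|\to0$. The case $j=2$ proves the claim.

We prove (c) by induction on $d$, the case $d=0$ being trivial. For $X\in\mathcal P_d$, write $\nabla^dX$ as the sum of a tensor $a$ as in the claim, a finite sum of symmetrized products, and an arbitrarily small remainder $a^*$. Subtract from $X$ the polynomials $Q_d(a)$, $Q_d(a^*)$ and the appropriate multiples of the products $Q_j(b)Q_{d-j}(\tilde b)$. What is left lies in $\mathcal P_{d-1}$. Apply the induction hypothesis to it and to each factor of the products. $\Box$

For a sequence of sets $S=(S_n)$, let $E_S$ be the projection of $\mathbf H$ given by conditioning on $\mathcal F_{S_n}$. Call $S$ *negligible* if $|S_n|/n\to0$. For $Y\in\mathbf H$, put
$$\omega_Y(\varepsilon)=\lim_n\max_{|S|\le\varepsilon n}\|E[Y_n\mid\mathcal F_S]\|_2.$$
There is a negligible $S^0$ with $\|E_{S^0}Y\|=\omega_Y(0+)$. To find it, take the largest $m\le n$ for which the maximum over $|S|\le n/m$ exceeds $\omega_Y(0+)-1/m$, and let $S^0_n$ attain that maximum. This $m$ tends to infinity along the ultrafilter.

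Let $N=Y-E_{S^0}Y$. Since $\|E_SN\|^2\le\|E_{S\cup S^0}Y\|^2-\|E_{S^0}Y\|^2$, we get
$$\omega_N(\varepsilon)^2\le\omega_Y(2\varepsilon)^2-\omega_Y(0+)^2\to0\quad\text{as }\varepsilon\to0. \tag{2.5}$$
In particular, $E_SY$ is the same for all negligible $S\supset S^0$. We denote it by $\Pi Y$.

Call $Y$ *diffuse* if, for every negligible $S$, it has a representative that depends only on $y_{S^c}$. The statistic $T_u$ is diffuse. If $Y$ is diffuse then so is $\Pi Y$, because $E_S$ maps functions of $y_{S^c}$ to functions of $W_{S^c}'y_{S^c}$.

**Lemma 2.5.** *Let $Y$ be a diffuse element of the closure $\overline{\mathcal P}$, let $F=\Pi Y$, and let $\delta>0$. There are sets $S$ with $|S_n|\le\delta n$, orthonormal $\xi_1,\dots,\xi_m\in\mathcal G$, and a polynomial $\varphi$ such that*
$$\|F-\varphi(\xi)\|\le\delta,\qquad E[\nabla\varphi(\gamma)'\Gamma\,\nabla\varphi(\gamma)]\le\delta^2.$$
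*Here $\gamma\sim N(0,\mathrm{Id}_m)$ and $\Gamma_{jl}=\lim E[\nabla\xi_j'P_S\nabla\xi_l]$.*

**Proof.** Take $F=E_{S^0}Y$ and $N=Y-F$ as above. For sequences that depend on $A$, write $\|X\|_*^2=\lim E_A\|X_n\|_2^2$.

First we show that
$$\|F-U_AF\|_*\to0\quad\text{as }h\to0. \tag{2.6}$$
By Lemma 2.3(a), (c) and density, $\|Y-U_AY\|_*\to0$. Since
$$N+(F-U_AF)=(Y-U_AY)+U_AN,$$
the left side has norm at most $\|N\|+o(1)$. Now $F-U_AF$ is $\mathcal F_{S^0\cup A^c}$-measurable, and $|S^0\cup A^c|\le2\varepsilon n$ with probability tending to one. Its inner product with $N$ is therefore at most $2\|F\|\,\omega_N(2\varepsilon)$ in absolute value. Expanding the square and using (2.5) gives (2.6).

By (2.6), Lemma 2.3(a) and Markov's inequality, we can choose $h$ and particular sets $A$ for which $U_AF$ is arbitrarily close to $F$ and has an $L^2$-bounded gradient. Lemma 2.2(b) then shows that $F$ is a limit in $\mathbf H$ of polynomial sequences of bounded degree.

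Now choose $h$ with $\varepsilon\le\delta/4$ and $\|F-U_AF\|_*\le\delta/20$. Then choose a polynomial sequence $Q$, of degree $d$ say, with $(1+\sqrt J)\|Q-F\|\le\delta/20$. By Lemma 2.3 and Markov's inequality, there are sets $A$ with $|A^c|\le2\varepsilon n$ for which $X^0=U_AQ$ satisfies
$$\|X^0-F\|\le\delta/2,\qquad \|P_{S^0\cup A^c}\nabla X^0\|\le\|\nabla U_A(Q-F)\|\le\delta/2.$$

Let $S^1=\{t:\|\partial_tX^0\|_2^2>n^{-1/2}\}$, which has $O(\sqrt n)$ elements. Put $X=E[X^0\mid y_t,\ t\notin S^1]$ and $S=S^0\cup A^c\cup S^1$. Then $X\in\mathcal P_d$. Since $F$ is diffuse, $\|X-F\|\le\delta/2$. Since $P_S\nabla X$ is a conditional expectation of $P_S\nabla X^0$, we also have $\|P_S\nabla X\|\le\delta/2$.

By Lemmas 2.4(c) and 2.2(a), $X$ and its gradient are approximated within $\delta/2$ by a polynomial $\varphi(\xi)$ in finitely many elements of $\mathcal G$. We may take these orthonormal, since null elements of $\mathcal P$ have null gradients. Finally, Lemma 2.4(a), (b) give $\|P_S\nabla\{\varphi(\xi)\}\|^2=E[\nabla\varphi(\gamma)'\Gamma\nabla\varphi(\gamma)]$. $\Box$

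**Proof of Theorem 2.1.** Choose one negligible $S^*$ with $E_{S^*}T_u=\Pi T_u$ for all $u$, by taking a union over the coordinates of $T$. Fix $u$ and put $N=T_u-\Pi T_u=u'R_{S^*}$.

For any $S$, $\xi$, $\Gamma$ supplied by Lemma 2.5, let $r_j=\langle N,\xi_j\rangle$. Split $a'\xi$ into $E_S(a'\xi)$ and the remainder, and apply (2.3). This gives
$$|r'a|\le\omega_N(\delta)|a|+\|N\|\,(a'\Gamma a)^{1/2}\qquad(a\in\mathbb R^m). \tag{2.7}$$

First we show that $N\in\overline{\mathcal G}$. Let $\Pi_1$ be the projection on $\overline{\mathcal G}$, and apply Lemma 2.5 to $Y=T_u$. By Lemma 2.4(a) and Gaussian integration by parts, $\Pi_1\varphi(\xi)=\bar a'\xi$ with $\bar a=E\nabla\varphi(\gamma)$. Hence $|\bar a|\le\|T_u\|+\delta$, and Jensen's inequality gives $\bar a'\Gamma\bar a\le\delta^2$. Insert $\bar a$ in (2.7) and let $\delta\to0$. By (2.5), $\langle\Pi_1N,\Pi T_u\rangle=0$. Since $T_u\in\mathcal G$,
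$$\|\Pi_1N\|^2=\langle\Pi_1N,\,T_u-\Pi T_u\rangle=\langle N,T_u\rangle=\|N\|^2.$$
Thus $N\in\overline{\mathcal G}$.

Next we find the conditional law of $N$. If $\|N\|=0$, then (2.1) follows from (2.4). Otherwise rescale $u$ so that $\|N\|=1$. Let $Y=H_k(N)$, where $H_k$ is the monic Hermite polynomial of degree $k\ge1$.

By (2.4), $N_n$ is bounded in every $L^q$. The elements of $\mathcal G$ that approximate $N$ have normal limiting moments, so Hölder's inequality gives $Y\in\overline{\mathcal P}$. Comparing $N_n$ with $E[N_n\mid y_{S^c}]$ in the same way shows that $Y$ is diffuse.

Apply Lemma 2.5 to this $Y$, and let $\varphi_k$ be the Hermite component of $\varphi$ of degree $k$. Let $(\gamma_0,\gamma)$ be the normal limit of $(N,\xi)$. Then
$$\langle\varphi(\xi),Y\rangle=E[\varphi_k(\gamma)H_k(\gamma_0)]=E[H_{k-1}(\gamma_0)\,r'\nabla\varphi_k(\gamma)].$$
Orthogonality of the Hermite components gives $E|\nabla\varphi_k|^2\le k(\|Y\|+\delta)^2$ and $E[\nabla\varphi_k'\Gamma\nabla\varphi_k]\le\delta^2$. By (2.7), the last display tends to zero with $\delta$. Therefore $\|\Pi Y\|^2=\langle\Pi Y,Y\rangle=0$, and so $E_{S^*}H_k(N)=0$.

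All moments of $N_n$ given $\mathcal F_{S^*_n}$ thus converge in $L^2$ to those of $N(0,1)$. By (2.4) we may sum the exponential series. This proves (2.1) along the ultrafilter.

Finally we remove the bound $L$ and the ultrafilter. Let $(u_j)$ be dense in $\mathbb R^{p+1}$, and let $d_{nj}(S)$ be the left side of (2.1) for $u_j$ and $S$. Put
$$m_n=\min_S\Big\{\frac{|S|}n+\sum_j2^{-j}\min\big(1,d_{nj}(S)\big)\Big\}.$$
By Assumption 2, at most $Cn/L^2$ observations have $|\mu_t|+|z_t|>L$. Place them in $S$. As $R_S$ does not involve the observations in $S$, the argument above applies to the others, with the same normalization by $n$. Hence $\lim m_n\le C/L^2$ for every $L$ and every free ultrafilter, so $m_n\to0$ in the ordinary sense. The minimizing sets satisfy (2.1) for each $u_j$, and (2.4) extends this to all $u$. $\Box$

## 3 Asymptotic Normality of the Conditional ML Estimator of the Truncated Regression Model

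We first check that the information is nonsingular.

**Lemma 3.1.** *Under Assumptions 1–3 there is $c_0>0$ such that $c_0\mathrm{Id}\preceq\mathcal I_S\preceq c_0^{-1}\mathrm{Id}$ for all large $n$ and all $|S|\le\eta n/8$.*

**Proof.** The upper bound follows from (2.4). For the lower bound, discard $S$ and at most $\eta n/8$ further observations, so that the rest satisfy $|\mu_t|+|z_t|\le L$. This can only decrease the information. Apply Lemma 2.3(a), (b) to the score of the remaining sample, with $\varepsilon\le\eta/8$. By (2.2),
$$J\,u'\mathcal I_Su\ge E_A\|P_{A^c}\nabla U_AT_u\|_2^2=\frac{\rho^2}nE_A\Big[|M_A(Z_Au_1-u_2m_A)|^2+\rho^2u_2^2\sum_{t\in A}(M_A)_{tt}\operatorname{Var}y_t\Big].$$
Here $m_t=\rho Ey_t+Eb_t+c$ is bounded, and $\operatorname{Var}y_t$ is bounded below.

With probability tending to one, $|A|\ge(1-\eta/2)n$. In that case $\operatorname{tr}M_A>\eta n/2$. Otherwise we could delete at most $\eta n/2$ rows of $W_A$ and leave linearly independent rows, whose residual projection is zero, contrary to Assumption 3.

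So $u'\mathcal I_Su$ is bounded below both by a positive multiple of $u_2^2$ and by a positive multiple of $(\sqrt\eta\,|u_1|-C|u_2|)_+^2$. Together these give the result. $\Box$

**Theorem 3.2.** *Let Assumptions 1–3 hold.*

*(a) With probability tending to one, $\hat\theta$ exists and is unique. Moreover $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*(b) If Assumption 4 also holds, then*
$$\sqrt n\,\mathcal I^{1/2}(\hat\theta-\theta_0)\to_dN(0,\mathrm{Id}),\qquad -n^{-1}\nabla^2\ell_n(\hat\theta)-\mathcal I\to_p0.$$
*The likelihood ratio statistic from (1.1) for $q$ independent linear restrictions satisfied by $\theta_0$ converges in law to $\chi^2_q$.*

*(c) Without Assumption 4, the conclusions of (b) hold, with $\mathcal I_{S_n}$ in place of $\mathcal I$, once the $o(n)$ observations $S_n$ of Theorem 2.1 are left out.*

*(d) Let $G(y)$ be a scalar statistic of finite variance with $E_{\theta_0,\alpha}G=0$ for all $\alpha$. Let $\dot G=\nabla_\theta E_{\theta,\alpha_0}G$ at $\theta_0$. For all large $n$, $n\operatorname{Var}G\ge\dot G'\mathcal I^{-1}\dot G$.*

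**Proof.** Put $\Lambda_n(u)=\log E[e^{u'R}\mid\mathcal F]$. By (1.1),
$$\ell_n(\theta_0+u/\sqrt n)-\ell_n(\theta_0)=u'R-\Lambda_n(u). \tag{3.1}$$
Let $S=S_n$ and $\Delta=R-R_S$. Then $\Delta$ is $\mathcal F_S$-measurable, $E[\Delta\mid\mathcal F]=0$ and $E|\Delta|^2=\operatorname{tr}(\mathcal I-\mathcal I_S)$. By (2.4), the convergence in (2.1) holds in $L^2$, and $e^{u'\Delta}$ is bounded in $L^2$. Therefore
$$e^{\Lambda_n(u)}=e^{u'\mathcal I_Su/2}\,E[e^{u'\Delta}\mid\mathcal F]+o_p(1). \tag{3.2}$$

(a) Jensen's inequality and Lemma 3.1 give $\Lambda_n(u)\ge c_0|u|^2/2-o_p(1)$. The function $\Lambda_n$ is convex, nonnegative and pointwise $O_p(1)$. Its Lipschitz constant on a compact set is thus $O_p(1)$, so the lower bound is uniform on compact sets.

With probability tending to one, no nonzero $u'R$ is then conditionally constant, and $\ell_n$ is strictly concave. On the sphere $|u|=M$, (3.1) is at most $M|R|-c_0M^2/2+o_p(1)$. Since $R=O_p(1)$, this is negative with probability close to one when $M$ is large. Concavity places the maximizer inside the sphere.

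(b) Assumption 4 gives $\Delta\to0$ in $L^2$. By (3.2) and (2.4), $\Lambda_n(u)-u'\mathcal Iu/2\to_p0$. Any subsequence has a further subsequence along which $\mathcal I$ converges to a nonsingular $\mathcal I_\infty$ and this convergence is almost sure for all rational $u$.

Convergence of moment generating functions implies convergence in law, and locally uniform convergence of all their derivatives. Hence $R\to_dN(0,\mathcal I_\infty)$, and (3.1) differs from $u'R-u'\mathcal I_\infty u/2$ by $o_p(1)$ in $C^2$ on compact sets. Maximizing gives $\sqrt n(\hat\theta-\theta_0)=\mathcal I_\infty^{-1}R+o_p(1)$ and the convergence of the Hessian. Maximizing also over a subspace of codimension $q$ gives the $\chi^2_q$ limit.

(c) For the reduced sample, (3.1) holds with $R_S$ and $\mathcal F_S$. The proof of (b) applies directly to (2.1).

(d) At fixed $\theta_0$, the statistic $W'y$ is complete and sufficient for $\alpha$, so $E[G\mid\mathcal F]=0$. The score for $\theta$ is $\sqrt n\,R$ plus an $\mathcal F$-measurable term. Thus $\dot G=\sqrt n\,E[GR]$, and the Cauchy–Schwarz inequality finishes the proof. $\Box$

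Part (d) is the classical bound of Godambe (1976). It applies to every estimator or estimating equation that is unbiased for all $\alpha$, and part (b) shows that $\hat\theta$ attains it asymptotically. A hypothesis $\beta_j=b$ is the linear restriction $\theta_j=b\,\theta_{p+1}$, so the likelihood ratio result covers it.

We now turn to random regressors. We say that Assumptions 2 and 3 hold *in probability* if their inequalities hold, with fixed constants, with probability tending to one. For Assumption 4, we mean that for each $\delta>0$ some $\varepsilon>0$ makes the maximum at most $\delta$ with probability tending to one. Theorem 3.2(a), (b) remain valid under these versions: pass to subsequences along which the assumptions hold almost surely, and condition on the regressors.

**Assumption 5 (arbitrary controls).** $W$ is any nonrandom matrix. The $z_t$ are independent, and for constants $L,\nu>0$ we have $|z_t|+|w_t'\alpha_0|\le L$ and $\operatorname{Var}z_t\succeq\nu\,\mathrm{Id}$.

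This allows any pattern of fixed effects, such as worker and firm effects on a sparse network.

**Corollary 3.3.** *Under Assumptions 1 and 5, if $\limsup K/n<1$, then $\hat\theta$ is $\sqrt n$-consistent.*

**Proof.** For a unit vector $a$, the quantity $|M_AZ_Aa|$ is a convex 1-Lipschitz function of independent variables in $[-L,L]$. Its second moment is at least $\nu(|A|-K)$. By Talagrand (1995), it deviates from its median by more than $x$ with probability at most $4e^{-x^2/(16L^2)}$.

It therefore exceeds $c_1\sqrt n$ except with probability $e^{-c_2n}$, where $c_1,c_2>0$ do not depend on $\eta$ once $\eta$ is small. A union bound over the sets with $|A|\ge(1-\eta)n$ and a fixed net of unit vectors gives Assumption 3 in probability. Assumption 2 is immediate. $\Box$

To verify Assumption 4, we bound the information carried by a set of observations. The integration by parts below follows the method of Ball, Barthe and Naor (2003).

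**Lemma 3.4.** *Let Assumptions 1 and 2 hold, and suppose $W_A'W_A\succeq\eta n\,\mathrm{Id}$ whenever $|A|\ge(1-\eta)n$. Fix $u$. For all large $n$ and all $|S|\le\eta n/3$,*
$$u'(\mathcal I-\mathcal I_S)u\le\frac Cn\sum_{t\in S}\big(1+|z_t|^2+\mu_t^2+w_t'\Sigma_Sw_t\big).$$
*Here $\Sigma_S\succeq0$ has trace at most one and is a function of the regressors outside $S$ only.*

**Proof.** Let $B=S^c$. Until the last paragraph we work with the sample $y_B$. Let $s=W_B'y_B$, let $T^B$ be the part of $T_u$ coming from $B$, and let $m(s)=E[T^B\mid s]$. We claim that
$$E|\nabla m(s)|^2\le C/n. \tag{3.3}$$

Put $r_t=y_t/(1+y_t)$ and $D=\operatorname{diag}(r_t^2)$. Let $\tau$ be the smallest eigenvalue of $W_B'DW_B$. Choose $L$ so that at most $\eta n/3$ indices have $|\mu_t|>L$. Among the other indices in $B$, let $r_*$ be the $k$-th smallest $r_t$, where $k=\lceil\eta n/3\rceil$. Then $\tau\ge\eta nr_*^2$ and $P(r_*<x)\le2^n(Cx)^k\le(C'x)^k$. So for each $q$ and all large $n$,
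$$E\tau^{-q}\le C_qn^{-q}. \tag{3.4}$$

For a unit vector $a\in\mathbb R^K$, put $e=W_B(W_B'DW_B)^{-1}a$ and $g=De$. Then $W_B'g=a$ and $|g|^2\le\sum_tr_t^2e_t^2\le1/\tau$. Let $M$ be the residual projection of $D^{1/2}W_B$. Differentiation gives
$$\partial_jg_t=r_tM_{tj}r_j^{-1}\chi_j,\qquad \chi_j=2(1+y_j)^{-2}r_je_j.$$
Since $\sum_jM_{tj}^2\le1$,
$$V:=|g|^2+\sum_{t,j}\partial_jg_t\,\partial_tg_j=|g|^2+\sum_{t,j}M_{tj}^2\chi_t\chi_j\le5/\tau.$$

For a vector field $v$, write $\nabla^*v=\sum_t\{(y_t-\mu_t)v_t-\partial_tv_t\}$. If each $v_t$ vanishes on the face $y_t=0$, then $E[v'\nabla X]=E[X\nabla^*v]$. This is justified for the functions used here. They are smooth up to each open face and bounded by fixed powers of $|y|$ and $1/\tau$, so (3.4) gives integrability.

Let $f$ be the density of $s$. By Proposition 1.2 it is log-concave, hence positive and locally Lipschitz inside its support. Integrating by parts against test functions of $s$ gives, in the weak sense,
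$$\partial_a\big(fE[X\mid s]\big)=fE[g'\nabla X-X\nabla^*g\mid s].$$
Taking $X=1$, and then using the quotient rule, we obtain
$$E[\nabla^*g\mid s]=-\partial_a\log f,\qquad \partial_aE[X\mid s]=E[g'\nabla X\mid s]-\operatorname{Cov}(X,\nabla^*g\mid s). \tag{3.5}$$

Direct calculation gives $g'\nabla(\nabla^*g)=V+\nabla^*v$ with $v=\sum_jg_j\partial_jg$. Here $W_B'v=0$, and $v_t=0$ when $y_t=0$. Thus $E[\nabla^*v\mid s]=0$. Taking $X=\nabla^*g$ in (3.5) now yields
$$E[V\mid s]-\operatorname{Var}(\nabla^*g\mid s)=-\partial_a^2\log f\ge0.$$
Next take $X=T^B$ in (3.5), and bound its conditional variance by Proposition 1.1. We obtain
$$|\partial_am|^2\le(1+\sqrt5)^2\,E\big[|\nabla T^B|^2\mid s\big]\,E[\tau^{-1}\mid s].$$
Using a countable dense set of directions $a$, the same bound holds for $|\nabla m|^2$. Since $E|\nabla T^B|^4\le C$ by Assumption 2, (3.4) gives (3.3).

Return to the full sample. The function $F=E[T_u\mid\mathcal F_S]=T_u-T^B+m(s)$ is Sobolev. If $W'v=0$, then $v'\nabla F=\sum_{t\in S}v_t(\partial_tT_u-w_t'\nabla m)$. By (2.3),
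$$u'(\mathcal I-\mathcal I_S)u=\|F-E[F\mid\mathcal F]\|_2^2\le2\sum_{t\in S}\big\{E(\partial_tT_u)^2+w_t'E[\nabla m\nabla m']w_t\big\}.$$
Let $\Sigma_S$ be $E[\nabla m\nabla m']$ divided by its trace, and zero when this ratio is undefined. The lemma follows from (2.2) and (3.3). $\Box$

**Assumption 6 (i.i.d. regressors).** For each $n$, observations are drawn independently from one population, subject to $y_t^*>c$ in the truncated model. After a nonsingular linear transformation of $w_t$, which does not affect $\hat\theta$, the vector $x_t$ splits into $x_{1t}$ and $x_{2t}$. The block $x_{1t}$ contains $z_t$ and has bounded dimension. In the population, uniformly in $n$:

1. $E(x_tx_t')\succeq\nu\,\mathrm{Id}$ for some $\nu>0$;
2. $|x_{1t}|^2+(w_t'\alpha_0)^2$ is uniformly integrable;
3. $E\exp\{(a'x_{2t})^2/L^2\}\le2$ for some $L$ and all unit vectors $a$.

We call the design *Gaussian* if, in addition, $x_{2t}\sim N(0,\mathrm{Id})$ is independent of $(x_{1t},w_t'\alpha_0)$.

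For a fixed population, $x_{2t}$ may be taken empty. Assumption 6 is then exactly Hayashi's condition that $E(x_tx_t')$ be finite and nonsingular.

The Gaussian case includes an intercept with jointly normal regressors of any covariance, provided that $E|z_t|^2$ and $E(w_t'\alpha_0)^2$ are bounded and $\operatorname{Var}(z_t\mid w_t)$ is bounded below. To see this, standardize the controls. Put in $x_{1t}$ the intercept and the at most $p+1$ directions correlated with $z_t$ or $w_t'\alpha_0$.

**Theorem 3.5.** *Under Assumptions 1 and 6 there is $\kappa_0>0$ such that the conclusions of Theorem 3.2(b) hold whenever $\limsup K/n<\kappa_0$. It depends only on $\beta_0,\sigma_0,c$ and the uniform bounds in Assumption 6. For a Gaussian design one can take $\kappa_0=1$.*

**Proof.** The sampled regressors have density $\Phi(\mu_t)/\pi_n$ relative to the population, where $\pi_n=P(y_t^*>c)$. Since $\mu_t$ is tight, $\pi_n$ is bounded below. Conditions 2 and 3 therefore persist in the sample, with a larger $L$, and so does the Gaussian property. Assumption 2 follows from the law of large numbers.

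Next we show that, for some $\eta>0$ and with probability tending to one, the matrix $X=(Z,W)$ satisfies
$$X_A'X_A\succeq\eta n\,\mathrm{Id}\quad\text{whenever }|A|\ge(1-\eta)n. \tag{3.6}$$
We use the small-ball argument of Koltchinskii and Mendelson (2015). In the population, the variables $(a'x_t)^2$ with $|a|=1$ are uniformly integrable and have mean at least $\nu$. Together with the tightness of $\mu_t$, this gives $\zeta>0$ such that $P(|a'x_t|>\zeta)\ge3\zeta$ in the sample for every unit $a$.

These events form a class of Vapnik–Chervonenkis dimension $O(K+p)$. Their empirical frequencies are therefore uniformly within $C\sqrt{(K+p)/n}+o_p(1)$ of their probabilities. If $\kappa_0$ is small, every unit $a$ has $|a'x_t|>\zeta$ for at least $2\zeta n$ indices. This proves (3.6) with $\eta=\zeta^3$.

For a Gaussian design, the same argument applies to the block $X_1$, whose dimension $k_1$ is bounded. Given $X_1$, the residuals of $X_{2A}$ on $X_{1A}$ form, in suitable coordinates, a standard Gaussian matrix with at least $|A|-k_1$ rows and at most $K$ columns. Its smallest singular value is below $\sqrt{|A|-k_1}-\sqrt K-x$ with probability at most $e^{-x^2/2}$, and $\|X_2\|_{op}\le3\sqrt n$ with probability tending to one (Davidson and Szarek, 2001). If $\limsup K/n<1$ and $\eta$ is small, a union bound over $A$ gives
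$$|X_Aa|\ge c_1\sqrt n\,|a_2|,\qquad |X_Aa|\ge c_1\sqrt n\,|a_1|-3\sqrt n\,|a_2|$$
for all $a=(a_1',a_2')'$. This again proves (3.6).

Inequality (3.6) implies Assumption 3 and the hypothesis of Lemma 3.4. It remains to bound the sum in that lemma, with $u$ ranging over a basis.

We have $w_t'\Sigma_Sw_t\le2|x_{1t}|^2+2x_{2t}'\tilde\Sigma_Sx_{2t}$, where $\tilde\Sigma_S$ is the corresponding block of $\Sigma_S$. Fix $\delta>0$. By uniform integrability, if $\varepsilon$ is small, the terms not involving $x_{2t}$ sum to at most $\delta n$ for all $|S|\le\varepsilon n$, with probability tending to one.

For fixed $S$, the matrix $\tilde\Sigma_S$ is independent of the rows in $S$ and has trace at most one. Its spectral decomposition, Jensen's inequality and condition 3 give
$$P\Big(\sum_{t\in S}x_{2t}'\tilde\Sigma_Sx_{2t}>\delta n\Big)\le2^{|S|}e^{-\delta n/L^2}.$$
There are at most $(e/\varepsilon)^{\varepsilon n}$ sets with $|S|\le\varepsilon n$, so the union bound tends to zero for small $\varepsilon$. Assumption 4 therefore holds in probability. $\Box$

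The value $\kappa_0=1$ cannot be improved, because (1.1) is constant once $W$ has rank $n$.

For the original parameters, put $\hat\sigma^2=1/\hat\theta_{p+1}$ and $\hat\beta=\hat\sigma^2(\hat\theta_1,\dots,\hat\theta_p)'$. The delta method gives
$$\operatorname{Avar}(\hat\beta,\hat\sigma^2)=\mathsf G\,\mathcal I^{-1}\mathsf G',\qquad \mathsf G=\sigma_0^2\begin{bmatrix}\mathrm{Id}&-\beta_0\\0&-\sigma_0^2\end{bmatrix}. \tag{3.7}$$
By Theorem 3.2(b), the Hessian of (1.1) yields a consistent estimate of this matrix.

## 4 Asymptotic Normality of the Conditional ML Estimator of the Tobit Model

Let $n_1=|U|$ be the number of uncensored observations. Define $\hat\theta$ and $\mathcal I$ from the rows in $U$, with $n_1$ in place of $n$.

**Theorem 4.1.** *Let Assumption 1' hold.*

*(a) Suppose $n_1\to_p\infty$. If the rows in $U$ satisfy Assumptions 2 and 3 in probability, then $\hat\theta-\theta_0=O_p(n_1^{-1/2})$. If they also satisfy Assumption 4 in probability, the conclusions of Theorem 3.2(b) hold with $n_1$ in place of $n$.*

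*(b) Under Assumption 5, if $\limsup K/En_1<1$, then $\hat\theta$ is $\sqrt n$-consistent.*

*(c) Under Assumption 6, if $\limsup K/En_1<\kappa_0$, the conclusions of Theorem 3.2(b) hold with $n_1$ in place of $n$. For a Gaussian design one can take $\kappa_0=1$.*

**Proof.** Given $U$ and the regressors, the responses $y_t$, $t\in U$, satisfy Assumption 1. Part (a) follows by applying Theorem 3.2 conditionally, along subsequences on which the assumptions hold almost surely.

In (b) and (c), the censoring indicators are independent and $En_1/n$ is bounded below. Hence $n_1/En_1\to_p1$.

Under Assumption 5, the $z_t$, $t\in U$, remain independent and bounded given $U$. Their conditional laws have densities bounded below with respect to their original laws, so their variances remain bounded below. Corollary 3.3, applied given $U$, proves (b).

Under Assumption 6, given $U$, the uncensored observations are an i.i.d. sample from the truncated population. Theorem 3.5 proves (c). $\Box$

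The asymptotic variance in the Tobit model is thus (3.7), with normalization $\sqrt{n_1}$. For Gaussian regressors, standard likelihood inference is valid whenever the number of controls stays below a fixed fraction, less than one, of the number of uncensored observations.

Two limitations remain. In the Tobit model, the efficiency bound of Theorem 3.2(d) covers only procedures that are unbiased given $U$, and the censoring pattern may hold further information. Also, we have not verified Assumption 4 for sparse networks. For them we obtain $\sqrt n$-consistency on the full sample, and normality only after the removal of $o(n)$ observations whose identity may depend on the true parameters.

## References

- Amemiya, T. (1973). Regression analysis when the dependent variable is truncated normal. *Econometrica* 41.
- Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. B* 32.
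- Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119.
- Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* 45.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
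- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. 46th STOC*.
- Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
- Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* 63.
- Hayashi, F. (2000). *Econometrics*. Princeton University Press.
- Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9.
- Honoré, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. *Econometrica* 60.
- Honoré, B. E. (1998). IV estimation of panel data Tobit models with normal errors. arXiv:2401.04803.
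- Klartag, B. (2007). A central limit theorem for convex sets. *Invent. Math.* 168.
- Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90.
- Sun, Y. and Taylor, J. (2014). Valid post-correction inference for censored regression problems. arXiv:1403.3457.
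- Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. *J. Roy. Statist. Soc. B* 82.
- Wang, C. (2008). On the asymptotic normality of the conditional maximum likelihood estimators for the truncated regression model and the Tobit model. arXiv:0802.0536.
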